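# The Critical Stepsize of the Subgradient Langevin Algorithm With and Without Semi-Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the stepsize $\lambda$ of the subgradient unadjusted Langevin algorithm must decrease as the inverse temperature $\beta$ grows. The potentials are non-smooth and strongly convex at infinity, with gradients of linear growth. In each fixed dimension $d$, and up to logarithmic factors, the worst-case Wasserstein bias is $\min\{1,\lambda\beta^{d+1}\}$ and the worst-case stationary excess risk is $\beta^{-1}+\min\{1,\lambda\beta^d\}$. The critical stepsize for sampling is therefore $\beta^{-(d+1)}$. For semi-convex potentials it lies between $\beta^{-(d+4)/3}$ and $\beta^{-d/3}$, so a one-sided Lipschitz condition divides the exponent by three, to leading order in $d$. At unit temperature, with gradients of order one on a non-convex region of diameter $D$, we find both thresholds exactly: $D^{-d}$ in general and $D^{-2d/3}$ under semi-convexity.

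## 1. Introduction

A Gibbs measure $\pi_\beta\propto e^{-\beta u}$ with a non-differentiable potential can be approximated by the recursion

$$\textbf{(SG-ULA)}\qquad \theta_{k+1}=\theta_k-\lambda h(\theta_k)+\sqrt{2\lambda/\beta}\,\xi_{k+1},$$

where $h=\nabla u$ almost everywhere and the $\xi_k$ are independent standard Gaussian vectors. Johnston, Lytras, Makras and Sabanis [1] analyse this scheme with continuity of $h$ replaced by a one-sided Lipschitz condition, that is, by semi-convexity of $u$. They also use it as an optimizer, taking $\beta$ large and then $\lambda$ small.

Their constants grow at least exponentially in $\beta$, so the stepsizes they certify are exponentially small. Crossing an energy barrier does take exponentially long, but this does not show that the steps must be exponentially short. We ask:

*At what stepsize does SG-ULA actually start to fail at low temperature?*

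The noise already regularizes a discontinuous drift. It is thus unclear whether the geometric hypothesis of [1] helps the algorithm or only its analysis:

*How far does semi-convexity move this threshold?*

We show that the threshold is a power of $\beta$, with exponent $d+1$ in general and $d/3+O(1)$ under semi-convexity. Beyond it, small errors made at many kinks can accumulate and carry the algorithm uphill, away from the global minimizer.

### 1.1. Related literature

#### 1.1.1. Non-convex potentials

The main theorem of [1] gives bias $\lambda^{1/4}$ in $W_1$ and $\lambda^{1/8}$ in $W_2$. A tamed variant attains $\lambda^{1/4}$ in $W_2$ [2], with exponential dependence on $\beta$ unless a Polyak–Łojasiewicz type condition is added. The optimization guarantees in [3, 4] involve a log-Sobolev constant, which is also exponential in $\beta$ in the worst case.

#### 1.1.2. Rates at fixed temperature

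Under strong convexity, first-order Wasserstein bias is known for Lipschitz gradients [5], and nearly first-order bias for the Moreau–Yosida scheme [6]. For bounded measurable drifts, the Euler scheme has order $1/2$ in total variation on finite time intervals [7].

#### 1.1.3. Sources of the methods

O'Cinneide [8] bounded the relative error in the stationary law of a finite chain by the relative error in its transitions times the number of states, with no spectral gap; see also [9]. Our upper bound follows this principle in continuous space. Correcting an invariant density in powers of the stepsize goes back to [10] for smooth coefficients. The isoperimetric inequality behind Lemma 2 is from [11, 12].

The lower bound is a numerical version of the Landauer–Büttiker effect [13, 14], in which heating one side of a barrier produces transport. Winding paths are a familiar device in oracle lower bounds [15].

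### 1.2. Contributions and comparison

- We find the worst-case bias and excess risk without semi-convexity, up to logarithms.
- We show that semi-convexity divides the critical exponent by three, up to an additive constant.
- For wide landscapes at unit temperature, we find the exact exponent in both classes.

| | Semi-convexity | Stepsize that suffices | Stepsize that can fail |
|---|---|---|---|
| [1], [2] | assumed | exponentially small in $\beta$ | – |
| This work | not assumed | below $\beta^{-(d+1)}$ | above $\beta^{-(d+1)}$ |
| This work | assumed | below $\beta^{-(d+4)/3}$ | above $\beta^{-d/3}$ |

*Table 1. Stepsizes $\lambda\le1/\beta$ for accurate sampling, up to logarithms.*

### 1.3. Notation

The dimension $d\ge1$ is fixed. Positive constants $c,C,\lambda_0$ depend only on $d$ and the parameters $m,L,\mu,R$ below, and $c,C$ may change from line to line. We always assume

$$\lambda\le\lambda_0,\qquad 1\le K\le\beta\le1/\lambda,$$

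with $\lambda_0$ small. Put $\Lambda=\log(1/\lambda)$, and write $X\lesssim Y$ for $X\le\Lambda^CY$. Measures are identified with their densities, and $\mathcal B(x,s)$ is a Euclidean ball.

## 2. The Setting

Let $u:\mathbb R^d\to\mathbb R$ be locally Lipschitz, and let $h$ be Borel and equal to $\nabla u$ almost everywhere.

**Assumption 1.** $|h(x)|\le m+L|x|$ for all $x$.

**Assumption 2.** $\langle h(x)-h(y),x-y\rangle\ge\mu|x-y|^2$ whenever $|x-y|\ge R$.

These define the class $\mathcal U$. The subclass $\mathcal U_K$, which is the class studied in [1], also satisfies the following.

**Assumption 3.** The function $u+K|\cdot|^2/2$ is convex.

**Lemma 1.** *For $u\in\mathcal U$, SG-ULA has a unique invariant law $\pi_\beta^\lambda$. From every starting point it converges to this law in total variation and in second moments. Under both $\pi_\beta^\lambda$ and $\pi_\beta$, the mean of $e^{c\beta|x|^2}$ is at most $e^{C\beta}$.*

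*Proof.* See Appendix A.

## 3. Main Results

### 3.1. Guarantees and lower bounds

Define

$$\mathcal E_0=\lambda\beta^{d+1},\qquad \mathcal E_K^-=(\lambda K)^{3/2}(\beta K)^{d/2},\qquad \mathcal E_K^+=(\beta/K)^2\,\mathcal E_K^-.$$

**Theorem 1.** *Let $u\in\mathcal U$ and $\mathcal E=\mathcal E_0$, or let $u\in\mathcal U_K$ and $\mathcal E=\mathcal E_K^+$. Then*

$$W_1(\pi_\beta^\lambda,\pi_\beta)\lesssim\lambda\beta+\mathcal E,\qquad \|\pi_\beta^\lambda-\pi_\beta\|_{TV}\lesssim\sqrt{\lambda\beta}+\mathcal E,\qquad \int u\,d\pi_\beta^\lambda-\min u\lesssim\frac{1+\mathcal E}{\beta}.$$

For the remaining statements take $(m,L,\mu,R)=(1,2,1,10\sqrt d)$, or any parameters defining a larger class.

**Theorem 2.** *Suppose that $\beta\ge\Lambda^{17}$. There is $u\in\mathcal U$, depending on $\lambda$ and $\beta$, such that*

$$\min\big\{W_1(\pi_\beta^\lambda,\pi_\beta),\ \|\pi_\beta^\lambda-\pi_\beta\|_{TV}\big\}\ge c\min\{1,\Lambda^{-C}\mathcal E_0\}\tag{1}$$

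*and $\int u\,d\pi_\beta^\lambda-\min u\gtrsim\min\{1,\lambda\beta^d\}$. There is also $u\in\mathcal U_K$ satisfying (1) with $\mathcal E_K^-$ in place of $\mathcal E_0$.*

Both theorems are proved in Appendix F. The term $1/\beta$ in the excess risk is already needed for $u=|x|^2$. Substituting powers of $\beta$ gives the thresholds.

**Corollary 1 (low temperature).** *Fix $K\ge1$ and $\kappa>1$, and let $\lambda=\beta^{-\kappa}$ with $\beta\to\infty$. Measure the bias in $W_1$ or in total variation.*

1. *The worst-case bias over $\mathcal U$ tends to zero if $\kappa>d+1$, and stays bounded away from zero if $\kappa<d+1$.*
2. *The worst-case bias over $\mathcal U_K$ tends to zero if $\kappa>(d+4)/3$, and stays bounded away from zero if $\kappa<d/3$.*

The two semi-convex bounds coincide when $K=\beta$. This case describes a wide landscape at unit temperature. Indeed, $v(y)=D\,u(y/D)$ has gradients of order one on a region of diameter of order $D$, and it is $1$-semi-convex exactly when $u\in\mathcal U_D$. After a dilation, SG-ULA for $e^{-v}$ with stepsize $\lambda D$ is SG-ULA for $u$ with $\beta=D$ and stepsize $\lambda$.

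**Corollary 2 (wide landscapes).** *Run SG-ULA on the targets $e^{-v}$, $u\in\mathcal U$, with stepsize $D^{-\kappa}$, where $\kappa>0$ and $D\to\infty$. The worst-case total variation bias tends to zero if $\kappa>d$, and stays bounded away from zero if $\kappa<d$. Over $1$-semi-convex $v$, the same holds with threshold $2d/3$.*

### 3.2. Outline of the proofs

We measure length in units of the noise, so that the drift has size about $\varepsilon=\sqrt{\lambda\beta}$.

- We construct a density near $\pi_\beta$ whose net one-step flux across any cut is at most about $\varepsilon^3$ times the total flux. The term of order $\varepsilon^2$ can be removed because the drift is a gradient. Semi-convexity limits the frequency of kinks and improves the factor to $\varepsilon^4$ (Appendix B).
- We apply this to level sets of the ratio between the invariant density and the constructed one. The ratio is then controlled by counting cells on which the target is nearly logconcave. There are about $\beta^d$ cells in general, and $(\beta K)^{d/2}$ under semi-convexity (Appendix C).
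- In one dimension we compute the cubic error exactly, and find that roughness on a slope acts as heating (Appendix D). A path through all the cells makes these errors add up (Appendix E).

## 4. Extremal Examples

We build the potentials of Theorem 2 in the variable $z=\sqrt{\beta/\lambda}\,x$. Let $B=\Lambda^2$, and choose two lengths:

$$r=B^4(\lambda\beta)^{-1/2},\ \ \ell=1\quad\text{for }\mathcal U;\qquad r=B^4(\lambda K)^{-1/2},\ \ \ell=r/B^4\quad\text{for }\mathcal U_K.$$

In both cases $1\le\ell\le r/B^4$. Set

$$n=\Big\lfloor\frac{\sqrt{\beta/\lambda}}{10r}\Big\rfloor\ge2,\qquad N=n^d,\qquad \Gamma=\frac{B}{r^2\ell},\qquad \gamma=\min\{\Gamma/\Lambda,\ n^{1-d}\}.$$

### 4.1. A labyrinth

List the wells $\{0,10,\dots,10(n-1)\}^d$ as $o_1,\dots,o_N$, layer by layer in the last coordinate, so that each $e_j=(o_{j+1}-o_j)/10$ is a signed coordinate vector.

Fix a smooth nondecreasing $\chi$, equal to $0$ on $(-\infty,0]$, to the identity on $[1/3,2/3]$, and to $1$ on $[1,\infty)$. Fix a smooth nonincreasing $\zeta$, equal to $1$ up to $0.8$ and to $0$ from $0.9$ on. Put

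$$q(t)=\chi(|t|-1)+\chi(|t|-3),\qquad t_j(y)=\langle y-o_j,e_j\rangle,\qquad \zeta_j(y)=\zeta\Big(\sum_{i:(e_j)_i=0}q\big((y-o_j)_i\big)\Big).$$

With $o$ a well nearest to $y$, define

$$V(y)=\sum_iq\big((y-o)_i\big)-\frac9{10}\sum_{j<N}\chi(t_j-3)\chi(7-t_j)\,\zeta_j(y).$$

The first sum separates the wells by walls of height at least $2$. The second lowers the pass between consecutive wells to $1.1$, and at most one of its terms is nonzero at any point. The function $V$ is smooth, with derivatives of each order bounded independently of $n$. In each Voronoi cell it is nondecreasing along rays from $o$, and it is at least $\sum_i\chi(|(y-o)_i|-1)$.

### 4.2. A staircase with rough slopes

Take the function equal to $j$ on the Voronoi cell of $o_j$. Let $\Sigma$ be its convolution with a product of $d$ copies of an even mollifier supported in $[-1,1]$. The first two derivatives of $\Sigma$ are $O(n^{d-1})$.

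Let $\psi$ be $\ell$-periodic with $\psi(t)=t(\ell-t)/(2\ell)$ on $[0,\ell]$. Let $\psi^\uparrow$ equal $\psi$ on the periods $[i\ell,(i+1)\ell]$ contained in $[10r/3,11r/3]$, and zero elsewhere. For $\sigma\in[-1,1]$ put

$$\psi_\sigma(t)=\max\{\sigma,0\}\,\psi^\uparrow(t)+\max\{-\sigma,0\}\,\psi^\uparrow(10r-t).$$

All its kinks are convex, so $\psi_\sigma''\ge-1/\ell$. Finally, define

$$F(z)=\gamma\Sigma(z/r)+\frac1r\sum_{j<N}\psi_\sigma\big(rt_j(z/r)\big)\,\zeta_j(z/r),$$

$$u(x)=\frac{BV(z/r)+F(z)}{\beta}+\operatorname{dist}(x,[-2,2]^d)^2.\tag{2}$$

We have $|\nabla F|\le C/r$, so the first term of (2) is $1$-Lipschitz in $x$. Choosing $h$ among the limiting gradients gives $|h|\le1+2|x|$ and $|h-2x|\le5\sqrt d$. Hence $u\in\mathcal U$. For the second choice of $r,\ell$ we also have $\nabla^2u\ge-CB^4/(\lambda r^2)\ge-K$, so $u\in\mathcal U_K$.

The Gibbs measure gives well $j$ a weight essentially proportional to $e^{-\gamma j}$. For a suitable $\sigma$, SG-ULA gives all wells essentially the same weight (Proposition 3).

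## 5. Conclusion and discussion

Semi-convexity changes the worst-case behaviour of SG-ULA in two ways. It improves the error per cell from order $\lambda$ to order $\lambda^{3/2}$, and it takes the square root of the number of cells. Together these give the factor three.

For fixed $K$, an additive gap of $4/3$ in the exponent remains, and we do not close it. Our constants and powers of $\Lambda$ depend on $d$. The results concern the law to which the algorithm converges, and the time needed to reach it can still be exponential in $\beta$.

## Appendix A. Preliminary Estimates

**Proof of Lemma 1.** Normalize $\min u=0$. Assumptions 1 and 2 give $\langle x,h(x)\rangle\ge\mu|x|^2/2-C$. Integration along rays, and the Lipschitz bound near a minimizer, give

$$c|x|^2-C\le u(x)\le C(1+|x|^2),\qquad \int e^{-\beta u}\ge c\beta^{-d}.\tag{3}$$

This proves the claim for $\pi_\beta$.

Next, $|x-\lambda h(x)|^2\le(1-\lambda\mu/2)|x|^2+C\lambda$. For $\mathcal V=e^{\mu\beta|x|^2/16}$, Gaussian integration yields

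$$\mathbb E[\mathcal V(\theta_1)\mid\theta_0=x]\le e^{\lambda\beta(C-c|x|^2)}\mathcal V(x)\le(1-\lambda)\mathcal V(x)+\lambda e^{C\beta}.$$

The transition laws from any sublevel set of $\mathcal V$ have a common nonzero minorant. By Harris' theorem [16], these two properties give a unique invariant law and convergence in $\mathcal V$-weighted total variation. Integrating the inequality bounds the mean of $\mathcal V$. ∎

**Rescaling.** In the variable $z=\sqrt{\beta/\lambda}\,x$, and with $U=\beta u$, one step is $z\mapsto z-b(z)+\sqrt2\,\xi$, where $b=\nabla U$. We use these units unless stated otherwise. Write $P$ for the kernel associated with $U$, and $p$ for its density.

For integrable $f$ and $E=\{f<0\}$, subtracting outflow from inflow gives the *cut identity*

$$(fP-f)(E)=\iint|1_E(x)-1_E(y)|\,|f(x)|\,p(x,y)\,dx\,dy.\tag{4}$$

**Two convolution operators.** Let $H=e^\Delta$, and let $A$ be the Fourier multiplier $\alpha(|k|^2)$, where $\alpha(s)=s/(e^s-1)$. Comparing symbols,

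$$(H-1)A=H\Delta,\qquad A\int_0^1e^{t\Delta}dt=H.\tag{5}$$

The symbol of $A$ is holomorphic with Gaussian decay on $|\operatorname{Im}k|\le1$. Its kernel $a$ is therefore even and satisfies $|\nabla^ja(z)|\le C_je^{-|z|}$. Also $\int a=1$ and $\int a(z)\,z\otimes z\,dz=I$. We write $\delta_zf(x)=f(x+z)-f(x)$.

## Appendix B. An Almost Invariant Density

Let $U$ be $\varepsilon$-Lipschitz with $\varepsilon\le\varepsilon_0(d)$, and let $\pi=e^{-U}$ be integrable. Put $L_\varepsilon=\log(1/\varepsilon)$ and

$$\operatorname{Per}_Q(E)=\iint_{x,y\in Q,\ |x-y|\le1}|1_E(x)-1_E(y)|\,\pi(x)\,dx\,dy,\qquad \operatorname{Per}=\operatorname{Per}_{\mathbb R^d}.$$

**Proposition 1.** *There is $\nu\in C^1$ with*

$$|\nu-\pi|\le C\varepsilon\pi,\qquad |\nu-A\pi|\le C\varepsilon^2L_\varepsilon\pi,\qquad |\nabla\nu|\le C\pi,$$

*such that $|(\nu P-\nu)(E)|\le\eta\operatorname{Per}(E)$ for every Borel set $E$, where $\eta=C\varepsilon^3L_\varepsilon$. If $U+\varepsilon^2|\cdot|^2/2$ is convex, one can take $\eta=C\varepsilon^4L_\varepsilon^2$.*

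*Proof.* We repeatedly use $\pi(x+z)\le e^{\varepsilon|z|}\pi(x)$.

**Step 1: test functions.** Let $v=H1_E$. For $1\le j\le4$,

$$\int\pi(x)\sup_{\mathcal B(x,1)}|\nabla^jv|\,dx\le C\iint e^{-|z|^2/8}|\delta_z1_E(x)|\,\pi(x)\,dx\,dz\le C\operatorname{Per}(E).\tag{6}$$

The first inequality holds because derivatives of the Gaussian have integral zero. For the second, split $z$ into $\lceil|z|\rceil$ equal increments.

Call a term *of size $s$* if it is at most $Cs\operatorname{Per}(E)$ in absolute value. By (6), $\int\pi G:\nabla^jv$ has size $\|G\|_\infty$.

We seek $\nu=Ag$, with $g$ a finite sum of derivatives of integrable functions. By (5),

$$(\nu P-\nu)(E)=\mathcal R(g):=\langle g,\Delta v\rangle+\int Ag(x)\,\big[v(x-b(x))-v(x)\big]\,dx.$$

**Step 2: the quadratic term is a divergence.** We have $A\pi=\pi(1+s_1+s_2+O(\varepsilon^3))$, where

$$s_1=-\int a(z)\,\delta_zU\,dz,\qquad s_2=\frac12\int a(z)(\delta_zU)^2dz.$$

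Put $X_z=(\delta_zU)\,b$. In the sense of distributions,

$$X_z(x)+X_{-z}(x+z)=-\tfrac12\nabla(\delta_zU)^2,\qquad X_{-z}(x)-X_{-z}(x+z)=-\operatorname{div}\int_0^1X_{-z}(x+tz)\otimes z\,dt.$$

Add these identities and use that $a$ is even. This gives $s_1b=\operatorname{div}S$, where

$$S=\frac12\int a(z)\Big[\frac12(\delta_zU)^2I+\int_0^1X_{-z}(x+tz)\otimes z\,dt\Big]dz.$$

Consequently $-\int\pi s_1b\cdot\nabla v=\int\pi(S:\nabla^2v-Sb\cdot\nabla v)$. Also $\int\pi(\Delta v-b\cdot\nabla v)=0$.

Take $g_0=\pi(1-|b|^2/4)$ and expand $v(x-b)$ to third order. Up to a term of size $\varepsilon^4$,

$$\mathcal R(g_0)=\int\pi\Big[G_1\cdot\nabla v+G_2:\nabla^2v-\tfrac16b^{\otimes3}:\nabla^3v\Big],$$

$$G_1=-Sb-s_2b+\tfrac14(A|b|^2)\,b,\qquad G_2=S+\tfrac12(1+s_1)\,b\otimes b-\tfrac14|b|^2I.$$

For constant $b$ one has $s_1=0$, $s_2=|b|^2/2$ and $S=|b|^2I/4-b\otimes b/2$, so $G_1=G_2=0$. Define

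$$\omega(x)=\sum_{i\ge1}e^{-i/2}\operatorname*{ess\,osc}_{\mathcal B(x,i)}b\le C\varepsilon.$$

Comparison with the constant field $b(x)$ gives $|G_1|\le C\varepsilon^2\omega$ and $|G_2|\le C\varepsilon\omega$.

In the last term write $b^{\otimes3}=H(b^{\otimes3})+O(\varepsilon^2\omega)$, and integrate the smooth part by parts. Here $|\nabla(\pi H(b^{\otimes3}))|\le C(\varepsilon^2\omega+\varepsilon^4)\pi$. After modifying $G_2$, we obtain, up to size $\varepsilon^4$,

$$\mathcal R(g_0)=\sum_{j=1}^3\int\pi\,G_j:\nabla^jv,\qquad |G_2|\le C\varepsilon\omega,\quad |G_1|+|G_3|\le C\varepsilon^2\omega.\tag{7}$$

**Step 3: removing one term.** Let $Y$ be the kernel of $(16\varepsilon^2-\Delta)^{-1}$. The usual Bessel kernel bounds and the decay of $a$ give

$$\varepsilon Y+|\nabla Y|\le C|z|^{1-d}e^{-2\varepsilon|z|},\qquad |\nabla^j(a*Y)|\le C(1+|z|)^{2-d-j}e^{-2\varepsilon|z|}\quad(1\le j\le4).\tag{8}$$

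For a bounded tensor field $G$ of order $j$, set $g_G=(-1)^j\operatorname{div}^j(Y*(\pi G))$. Then

$$\int\pi G:\nabla^jv+\mathcal R(g_G)=16\varepsilon^2\int\big(Y*(\pi G)\big):\nabla^jv+\int Ag_G\,\big[v(x-b)-v(x)\big].\tag{9}$$

Moreover, $|Ag_G|\le C\pi\,(k_j*|G|)$ with $k_j=(1+|z|)^{2-d-j}e^{-\varepsilon|z|}$, and $\|k_2\|_1\le CL_\varepsilon$.

Apply this to $G_2=O(\varepsilon^2)$. After one integration by parts, the first term on the right of (9) has size $\varepsilon^3$. The second has size $\varepsilon^3L_\varepsilon$. The other terms in (7) have size $\varepsilon^3$, so $g=g_0+g_{G_2}$ gives the first value of $\eta$.

**Step 4: the semi-convex case.** Introduce the translation invariant norm

$$\|G\|_*=\|G\|_\infty+\sup_x\sup_{1\le s\le1/\varepsilon}s^{1-d}\int_{\mathcal B(x,s)}|G|.$$

We claim that $\|\omega\|_*\le C\varepsilon$.

For convex $f$, subtract a supporting affine function at $x$. Then $0\le f(y)\le\langle\nabla f(y),y-x\rangle$. Subharmonicity and the divergence theorem give

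$$\operatorname*{ess\,sup}_{\mathcal B(x,i)}|\nabla f|\le i^{-1}\sup_{\mathcal B(x,2i)}f\le Ci^{1-d}\,\Delta f(\mathcal B(x,3i)).$$

Apply this to $U+\varepsilon^2|\cdot|^2/2$. Its Laplacian is a positive measure, with mass at most $C(\varepsilon s^{d-1}+\varepsilon^2s^d)$ on any ball of radius $s$. By Fubini's theorem, the integral of $\operatorname{ess\,osc}_{\mathcal B(\cdot,i)}b$ over a ball of radius $s\in[1,1/\varepsilon]$ is at most $Ci^{d+1}\varepsilon s^{d-1}$. Summing over $i$ proves the claim.

Thus $\|G_2\|_*\le C\varepsilon^2$ and $\|G_1\|_*+\|G_3\|_*\le C\varepsilon^3$. Using dyadic shells up to radius $1/\varepsilon$, and balls of that radius beyond it, we also have

$$\int|z|^{1-d}e^{-\varepsilon|z|}|G(x-z)|\,dz\le CL_\varepsilon\|G\|_*.\tag{10}$$

Remove $G_2$ as in Step 3. By (8) and (10), the first term on the right of (9), integrated by parts, now has size $\varepsilon^4L_\varepsilon$. Up to the same size, the second is $-\int(Ag_{G_2})\,b\cdot\nabla v$. Minkowski's inequality gives $\|Ag_{G_2}/\pi\|_*\le C\varepsilon^2L_\varepsilon$. We can therefore absorb this term into $G_1$, which then has norm at most $C\varepsilon^3L_\varepsilon$.

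Finally, remove $G_1$ and $G_3$ by (9). For either field, (8) and (10) give $|Ag_G|\le CL_\varepsilon\|G\|_*\pi$. They also show that both terms on the right of (9) have size $\varepsilon L_\varepsilon\|G\|_*\le C\varepsilon^4L_\varepsilon^2$.

In both cases $g$ is independent of $E$. The pointwise bounds on $\nu=Ag$ follow from the bounds above, using one more derivative in (8) for $\nabla\nu$. ∎

## Appendix C. Level Set Estimates

**Lemma 2.** *Let $Q$ be a cube of side $r\ge1$ on which $U$ is within $C$ of a convex function. With $t=\min\{\pi(Q\cap E),\pi(Q\setminus E)\}$,*

$$\operatorname{Per}_Q(E)\ge c\,t\min\{1,\ r^{-1}\log(\pi(Q)/t)\}.$$

*Proof.* We may assume $t=\pi(Q\cap E)$. For a fixed smooth radial bump $k$ supported in the unit ball, put $f(x)=\int_{Q\cap E}k(x-y)dy\big/\int_Qk(x-y)dy$. Then

$$\int_Q(|f-1_E|+|\nabla f|)\,\pi\le C\operatorname{Per}_Q(E).$$

We are done if $\int_Q|f-1_E|\pi>t/8$. Otherwise, for $s\in[1/4,3/4]$, the set $E_s=Q\cap\{f>s\}$ has mass in $[t/2,3t/2]$, and $Q\setminus E_s$ has mass at least $\pi(Q)/4$.

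Let $\pi'$ be a logconcave density on $Q$ comparable to $\pi$. The Prékopa–Leindler inequality gives $\pi'((1-\tau)E_s+\tau Q)\ge\pi'(E_s)^{1-\tau}\pi'(Q)^\tau$. The set on the left lies within distance $\tau r\sqrt d$ of $E_s$. Letting $\tau\downarrow0$, the boundary measure of $E_s$ is at least

$$\frac{\pi'(E_s)}{r\sqrt d}\log\frac{\pi'(Q)}{\pi'(E_s)}\ge\frac{ct}{r}\log\frac{\pi(Q)}t.$$

The coarea inequality completes the proof. ∎

Now let $u\in\mathcal U$ with $\min u=0$. Put $\Psi(t)=t$ for $t\le\Lambda^4$, and $\Psi(t)=2\Lambda^2\sqrt t-\Lambda^4$ otherwise. Since $|h|^2\le C(1+u)$, the function $\Psi(u)$ is $C\Lambda^2$-Lipschitz. By the chain rule it is $(K+C)$-semi-convex when $u\in\mathcal U_K$.

Let $U$ be $\beta\Psi(u)$ in rescaled units, normalized so that $\pi=e^{-U}$ is a probability density. It is $\varepsilon$-Lipschitz with $\varepsilon=C\Lambda^2\sqrt{\lambda\beta}$. In the semi-convex case, $\nabla^2U\ge-C\lambda K\ge-\varepsilon^2$.

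Let $\rho$ be the rescaled density of $\pi^\lambda_\beta$. Let $\mathcal Q_1,\mathcal Q_2$ be the rescaled images of $[-\Lambda,\Lambda]^d$ and $[-\Lambda^2,\Lambda^2]^d$. The truncation changes the drift only where $u\ge\Lambda^4$, so Lemma 1 and (3) give

$$\|\rho P-\rho\|_1+\pi(\mathcal Q_2^c)\le e^{-c\beta\Lambda^4},\qquad \min_{\mathcal Q_1}\pi\ge e^{-C\beta\Lambda^2}.\tag{11}$$

**Proposition 2.** *Let $\mathcal E$ be as in Theorem 1. Suppose that $\varepsilon\le\varepsilon_0$ and $\Lambda^{C_0}\mathcal E\le\beta$, for a large constant $C_0$. With $\nu$ from Proposition 1, the function $\phi=\log(\rho/\nu)$ satisfies $\operatorname{osc}_{\mathcal Q_1}\phi\lesssim\mathcal E$.*

*Proof.* Partition $\mathcal Q_2$ into $N$ equal cubes of side $r\ge1$. Take $r$ comparable to $1/\varepsilon$ in general, and to $(\lambda K)^{-1/2}$ under semi-convexity. Lemma 2 applies to each cube. We have $N\lesssim\beta^d$ and $N\lesssim(\beta K)^{d/2}$ respectively, so in both cases

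$$\eta rN\lesssim\mathcal E.\tag{12}$$

Let $\delta=C_1\eta$, with $C_1$ a large constant.

**Step 1: a crude continuity bound.** The density $\rho$ is a mixture of Gaussians $\mathcal N(y,2I)$. Under the conditional law of $y$ given $x$, the mean of $e^{|x-y|^2/4}$ is at most $1/\rho(x)$. Jensen's inequality gives $|\nabla\log\rho|^2\le\log(1/\rho)$, so $\sqrt{\log(1/\rho)}$ is $1/2$-Lipschitz.

Since $\rho\ge\lambda^C$ somewhere in $\mathcal Q_1$, we get $|\nabla\phi|\le\lambda^{-C}$ on $\mathcal Q_2$. Thus, for any cube $Q\subset\mathcal Q_2$ of side at least one and any $x\in Q$,

$$\operatorname{Leb}\big(Q\cap\{|\phi-\phi(x)|<\delta\}\big)\ge\lambda^C.\tag{13}$$

**Step 2: assigning levels to cubes.** Call $\tau$ *admissible* if

$$\max\{\min_{\mathcal Q_1}\phi+\delta,\ -\beta\Lambda^3\}\le\tau\le\max_{\mathcal Q_1}\phi-\delta.$$

Put $E_\tau=\{\phi>\tau\}$ and $S_\tau=\{|\phi-\tau|<\delta\}$. Apply (4) to $\nu-e^{-\tau}\rho$, keeping only pairs with $|x-y|\le1$ and $x\notin S_\tau$. This gives

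$$c\delta\big(\operatorname{Per}(E_\tau)-C\pi(S_\tau)\big)\le\eta\operatorname{Per}(E_\tau)+e^{-\tau}\|\rho P-\rho\|_1.$$

For admissible $\tau$ we have $\operatorname{Per}(E_\tau)\ge e^{-C\beta\Lambda^2}$. This follows from (11), (13) and Lemma 2 applied to Lebesgue measure on $\mathcal Q_1$. The last term above and the mass outside $\mathcal Q_2$ can therefore be absorbed. For large $C_1$,

$$0<\operatorname{Per}(E_\tau)\le C\pi(S_\tau\cap\mathcal Q_2).$$

Since $\sum_Q\operatorname{Per}_Q\le\operatorname{Per}$, some cube $Q$ of the partition satisfies

$$\operatorname{Per}_Q(E_\tau)<2C\,\pi(S_\tau\cap Q).\tag{14}$$

Assign $\tau$ to one such cube.

**Step 3: counting levels.** Take a grid of admissible levels with spacing $2\delta$, and fix $Q$. Let $\tau_1>\tau_2>\cdots$ be the levels assigned to $Q$ for which $t_i=\pi(Q\cap E_{\tau_i})\le\pi(Q)/2$. Set $y_i=\log(\pi(Q)/t_i)$.

By (14), $S_{\tau_1}$ meets $Q$. Hence (13) gives $t_2\ge\lambda^C\min_Q\pi$, and $\log2\le y_i\le C(r+\Lambda)$ for $i\ge2$. By (14) and Lemma 2,

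$$t_{i+1}-t_{i-1}\ge\pi(S_{\tau_i}\cap Q)\ge c\,t_i\min\{1,y_i/r\}.$$

It follows that $y_{i-1}\ge(1+c/(r+\Lambda))\,y_{i+1}$. There are thus at most $C(r+\Lambda)\log(r+\Lambda)\lesssim r$ such levels. The other levels assigned to $Q$ are counted in the same way, using complements.

Summing over cubes, the admissible interval has length $\lesssim\delta rN\lesssim\mathcal E$. Since $\max_{\mathcal Q_1}\phi\ge-1$ and $\Lambda^{C_0}\mathcal E\le\beta$, its left endpoint cannot be $-\beta\Lambda^3$. Therefore $\operatorname{osc}_{\mathcal Q_1}\phi\lesssim\mathcal E$. ∎

## Appendix D. One-Dimensional Estimates

Here $d=1$ and $\|f\|_x=\sup_ye^{-|x-y|/4}|f(y)|$.

**Lemma 3.** *For small $\varepsilon$ and Borel $b:\mathbb R\to[-\varepsilon,\varepsilon]$, there is $w=w[b]=O(\varepsilon)$ such that $e^{-W}$, with $W(x)=\int_0^xw$, is an invariant density for $P$, possibly of infinite mass. The map $b\mapsto w[b]$ fixes constants, and commutes with translations and with $b\mapsto-b(-\cdot)$. Uniformly on $\mathbb R$,*

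$$w=w_1+w_2+w_3+O(\varepsilon^4),\qquad w_1=Ab,$$

*where $w_j=O(\varepsilon^j)$ is a homogeneous polynomial of degree $j$ in $b$. For two such drifts,*

$$|w[b]-w[\tilde b]|(x)\le C\|b-\tilde b\|_x,\qquad |w_3[b]-w_3[\tilde b]|(x)\le C\varepsilon^2\|b-\tilde b\|_x.\tag{15}$$

*Proof.* Consider the equation

$$w(x)=\int b(y)\,e^{\int_y^xw}\int_0^1a\big(x-y+tb(y)\big)\,dt\,dy.\tag{16}$$

By the decay of $a$, its right side preserves a ball $\|w\|_\infty\le C\varepsilon$. On this ball it is $C\varepsilon$-Lipschitz in $w$ and $C$-Lipschitz in $b$, both in the supremum norm and in each $\|\cdot\|_x$. This gives a unique solution, the symmetries and the first bound in (15).

Taylor expansion and substitution express each $w_j$ as a finite sum of $j$-linear integrals with exponentially decaying kernels. This gives the expansion and the second bound in (15). A constant $b$ is a fixed point because $\alpha(-b^2)\int_0^1e^{-tb^2}dt=1$.

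Put $f=e^{-W}$, and let $f_b$ be its image under $x\mapsto x-b(x)$. Multiplying (16) by $f(x)$ and differentiating gives $f''=-A(f_b-f)$. Apply $\int_0^1e^{t\Delta}dt$ and use (5). The result is $(H-1)f=-H(f_b-f)$, that is, $fP=Hf_b=f$. ∎

**Lemma 4.** *Let $b=b_0+\varphi'$ be as in Lemma 3, with $b_0$ constant and $\varphi$ periodic. Write $\langle\cdot\rangle$ for the mean over a period. Then $\langle w_1\rangle=b_0$ and $\langle w_2\rangle=0$. If $\varphi=\sum_k\hat\varphi_ke^{ikx}$ is even, then*

$$\langle w_3\rangle=-b_0\sum_k\Theta(k^2)\,|\hat\varphi_k|^2,\qquad \Theta(s)=s\,\frac d{ds}\Big(\frac s2\coth\frac s2\Big)\ge c\min\{s,s^2\}.\tag{17}$$

*Proof.* Let $W_j'=w_j$, with $W_1=b_0x+A\varphi$. Expanding (16) gives

$$w_2=\tfrac12A(b^2)'-\int a(z)\,b(\cdot+z)\,\delta_zW_1\,dz.\tag{18}$$

Averaging (16) gives $\langle w\rangle=\big\langle b\int_0^1\!\int a(z+tb)e^{\delta_zW}dz\,dt\big\rangle$. The quadratic part is $\langle b(A-1)W_1\rangle=\langle\varphi'(A-1)A\varphi\rangle$, which vanishes because the symbol of $A$ is even. The cubic part is

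$$\langle w_3\rangle=\langle b(A-1)W_2\rangle+\frac12\Big\langle b\int a(z)(\delta_zW_1)^2dz\Big\rangle-\frac12\langle b^2Aw_1\rangle.\tag{19}$$

For even $\varphi$, reflection shows that this is odd in $b_0$. It vanishes when $\varphi=0$. Only the part linear in $b_0$ and quadratic in $\varphi$ therefore remains.

Put $s=k^2$, $\alpha=\alpha(s)$ and $M=-s\alpha'(s)=\alpha(\alpha+s-1)$. Then $\int a(z)ze^{ikz}dz=2iM/k$. By (18), the part of $w_2$ bilinear in $b_0$ and $\varphi$ has Fourier coefficients

$$b_0\big[-s\alpha-\alpha(\alpha-1)+2M\big]\hat\varphi_k=b_0M\hat\varphi_k.$$

The three terms of (19) thus contribute $b_0|\hat\varphi_k|^2$ times, respectively,

$$(1-\alpha)M,\qquad \alpha^2(1-\alpha)+2\alpha M,\qquad -s/2-s\alpha^2.$$

Their sum is $M-s/2$. This equals $-\Theta(s)$, since $\alpha(s)+s/2=(s/2)\coth(s/2)$. Finally, $\Theta$ is positive on $(0,\infty)$, and is asymptotic to $s^2/6$ at zero and to $s/2$ at infinity. ∎

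For the function $\psi$ of Section 4.2, $|\hat\psi_k|=1/(\ell k^2)$ at nonzero $k\in(2\pi/\ell)\mathbb Z$. Keeping the frequencies $|k|\le2\pi$ gives

$$\sum_k\Theta(k^2)|\hat\psi_k|^2\ge c/\ell.\tag{20}$$

## Appendix E. The Invariant Law in the Labyrinth

We use the notation of Section 4. Let $U=\beta u$ be given by (2), with kernel $P$ and invariant density $\rho$. Choose $t_0\in(1,2)$ with $q(t_0)=1/(10d)$. Let $\mathcal C_j=r(o_j+[-t_0,t_0]^d)$ and $\mathcal C=\bigcup_j\mathcal C_j$. Since $B=\Lambda^2$, powers of $1/\lambda$ can be absorbed into factors $e^{-cB}$.

**Proposition 3.** *For some $\sigma\in[-1,1]$, the law $\rho$ is within $e^{-cB}$ in total variation of a law that gives each $\mathcal C_j$ mass $1/N$, symmetrically about its centre.*

*Proof.* **Step 1: balancing one edge.** Up to a constant, $U$ has the same profile $U_{\rm o}$ on each segment from $ro_j$ to $ro_{j+1}$. Normalize $U_{\rm o}(0)=0$, so that $U_{\rm o}(10r)=\gamma$. Extend $b=U_{\rm o}'$ with period $10r$, and apply Lemmas 3 and 4 with $\varepsilon=CB/r$:

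$$\int_0^{10r}w[b]=\gamma+\int_0^{10r}w_3[b]+O(\varepsilon^4r).$$

Outside the rough stretch, $|b'|\le C\varepsilon/r$. Comparison with constants in (15) shows that this part contributes $O(\varepsilon^3)$ to the integral of $w_3$.

For $\sigma=\pm1$, the rough stretch has length comparable to $r$. On it, $b$ is $\pm B/(10r)$ plus a translate of $\psi'/r$. By (15), replacing $b$ with the periodic continuation of this expression changes the integral over the stretch by $O(\varepsilon^3)$. By (17) and (20), the resulting contribution is at most $-c\Gamma$ for $\sigma=1$, and at least $c\Gamma$ for $\sigma=-1$.

Now $\varepsilon^3+\varepsilon^4r\le C\Gamma/B$ and $\gamma\le\Gamma/\Lambda$. By continuity, some $\sigma$ gives $\int_0^{10r}w[b]=0$. Fix this $\sigma$. The corresponding primitive $W_{\rm o}$ is $10r$-periodic.

Let $W_{\rm c}$ be the even primitive supplied by Lemma 3 for the profile $U_{\rm c}(t)=Bq(t/r)$. The two drifts agree on $[-3r,3r]$, so (15) gives $|W_{\rm o}-W_{\rm c}|\le e^{-cr}$ on $[-2r,2r]$. On $[-5r,5r]$, each primitive differs from its profile by $O(\varepsilon+\varepsilon^2r)=O(1)$.

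**Step 2: gluing.** Let $\mathcal T=\{z:V(z/r)<1.8\}$, and use coordinates centred at the nearest well. In $\mathcal T$ at most one coordinate has modulus at least $2r$. The transverse cutoff $\zeta_j$ equals one wherever it multiplies a nonzero term belonging to the local edge. The staircase varies only along that edge. Consequently, $U$ is locally a constant plus a sum of the one-dimensional profiles above.

Define $W$ on $\mathcal T$ as the corresponding sum of primitives. Coordinate $i$ contributes $W_{\rm o}(|z_i|)$ if it points towards the next well, $W_{\rm o}(-|z_i|)$ if it points towards the previous well, and $W_{\rm c}(z_i)$ otherwise. Periodicity of $W_{\rm o}$ makes the definitions agree across cell faces.

Let $\nu$ be the probability density proportional to $e^{-W}1_{\mathcal T}$. On $\mathcal T$,

$$\lambda^Ce^{-BV(z/r)}\le\nu(z)\le Ce^{-BV(z/r)}.\tag{21}$$

If $V(z/r)\le1.75$, then $\mathcal B(z,cr)\subset\mathcal T$. On this ball the chain agrees with a product chain. There $\nu$ agrees, up to a factor $1+O(e^{-cr})$, with an exactly invariant product density whose logarithm is globally $1$-Lipschitz. Gaussian decay of the kernel gives $\nu P(z)\ge(1-Ce^{-cr})\nu(z)$. By (21) and $r\ge B^4$,

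$$\|\nu P-\nu\|_1=2\int(\nu-\nu P)_+\le e^{-1.7B}.\tag{22}$$

**Step 3: comparison near the wells.** Let $\mathcal T_0\subset\mathcal T$ be the set swept out by moving $\mathcal C_1$ along the path. We have $V\le1.2$ on $\mathcal T_0$ and $V\le0.1$ on $\mathcal C$. Since $\rho\le1$, the ratio $\rho/\nu$ is at most $T=\lambda^{-C}e^{0.1B}$ on $\mathcal C$. Put $f=\min\{\rho/\nu,T\}$ on $\mathcal T_0$.

Apply (4) to $s\nu-\rho$. By (22), its left side is at most $se^{-1.7B}$. Integrate over $s\in[0,T]$ and use (21):

$$\iint_{x,y\in\mathcal T_0,\ |x-y|\le1}(f(x)-f(y))^2dx\,dy\le\lambda^{-C}T^2e^{1.2B-1.7B}\le e^{-cB}.$$

Cover $\mathcal T_0$ by a chain of at most $\lambda^{-C}$ cubes of diameter one contained in it, with consecutive overlaps of volume at least $c$. Comparing averages along the chain shows that $f$ is within $e^{-cB}$ of a constant $c_*$ in $L^1(\mathcal T_0)$.

Off $\mathcal C$ we have $V\ge1/(10d)$. Hence

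$$\|\rho-c_*\nu\|_{L^1(\mathcal C)}+\nu(\mathcal C^c)\le e^{-cB},\qquad 0\le c_*\le2.\tag{23}$$

**Step 4: the mass elsewhere.** Let $o$ be a rescaled well nearest to $z$, and put $s=|z-o|$. The term $BV(z/r)$ contributes nonnegatively to $\langle z-o,\nabla U\rangle$. The term $F$ contributes at least $-C$, because $|\partial_iF|\le C/r$ and $\partial_iF=0$ when $|z_i-o_i|>5r$. The gradient step of the confining term moves $z$ towards a convex set containing $o$. Therefore

$$|z-\nabla U(z)-o|^2\le s^2+C.$$

Put $v=r^2+s^2$ and $g(z)=v^{-J}$, with $J$ a large constant. The Gaussian average of a radially decreasing function is radially decreasing. So $Pg(z)\ge\mathbb E(v+X)^{-J}$, where $X=|z'+\sqrt2\xi|^2-s^2$ and $|z'|^2=s^2+C$.

For $s\ge r$ we have $\mathbb EX\le C$, $\mathbb EX^2\ge4v$ and $\mathbb E|X|^3\le Cv^{3/2}$. The fourth derivative of $v^{-J}$ is positive, so Taylor's formula gives

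$$Pg-g\ge v^{-J-1}\big(-CJ+2J^2-C_Jv^{-1/2}\big)\ge v^{-J-1}\qquad\text{on }\mathcal C^c.$$

Also $0\le g\le1$ and $\int(Pg-g)\rho=0$. By (22) and (23),

$$\int_{\mathcal C^c}v^{-J-1}\rho\le-\int_{\mathcal C}(Pg-g)\,\rho\le e^{-cB}.$$

Lemma 1 shows that $v\le\lambda^{-C}$ outside a set of mass $e^{-cB}$. Hence $\rho(\mathcal C^c)\le e^{-cB}$, and $c_*=1+O(e^{-cB})$. Finally, $W=\sum_iW_{\rm c}(z_i)+O(e^{-cr})$ on every $\mathcal C_j$, in centred coordinates. This gives the equal masses and the symmetry. ∎

## Appendix F. Proofs of Section 3

**Proof of Theorem 1.** By Lemma 1, all three quantities are at most $C$. If $\varepsilon>\varepsilon_0$, then $\lambda\beta\gtrsim1$ and so $\mathcal E\gtrsim\beta$. The assertions are therefore trivial unless the hypotheses of Proposition 2 hold, which we now assume.

Use the notation of Appendix C. By Lemma 1 and (3), the tails outside $\mathcal Q_1$ and the truncation of $u$ contribute $O(\lambda)$ to every quantity below. Since $\int A\pi=1$, we have $|\nu(\mathcal Q_1)-1|\lesssim\lambda\beta$. Propositions 1 and 2 then give

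$$\sup_{\mathcal Q_1}|\log(\rho/\nu)|\lesssim\lambda\beta+\mathcal E,\qquad \Omega:=\sup_{\mathcal Q_1}|\log(\rho/\pi)|\lesssim\sqrt{\lambda\beta}+\mathcal E.\tag{24}$$

The total variation bound follows.

For $W_1$ we may assume that the first supremum in (24) is at most one. Let $f$ be $1$-Lipschitz in the original units, with $f(0)=0$. By (24) and Proposition 1, $|\int f(\rho-A\pi)|\lesssim\lambda\beta+\mathcal E$. Since $a$ is even,

$$\Big|\int f(A\pi-\pi)\Big|=\frac12\Big|\iint a(z)\,\delta_zf\,\delta_z\pi\,dx\,dz\Big|\le C\varepsilon\sqrt{\lambda/\beta}\lesssim\lambda.$$

Kantorovich duality gives the bound on $W_1$.

In the original units, (3) and (24) give $\pi_\beta^\lambda\le C\beta^de^{\Omega-\beta u}$ on $[-\Lambda,\Lambda]^d$. The part of this cube where $\beta u>\Omega+C\Lambda$ thus has mass at most $\lambda$. Since $u\le C\Lambda^2$ on the cube,

$$\int u\,d\pi_\beta^\lambda\le\frac{\Omega+C\Lambda}{\beta}+C\Lambda^2\lambda\lesssim\frac{1+\mathcal E}{\beta}.\qquad∎$$

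**Proof of Theorem 2.** Take the potential (2), with $\sigma$ from Proposition 3. On $\mathcal C_j$ we have $F=\gamma j$. Off $\mathcal C$ we have $U\ge\gamma+B/(10d)$, whereas $\min U=\gamma$. Thus, up to an error $e^{-cB}$, the Gibbs measure gives $\mathcal C_j$ a weight proportional to $e^{-\gamma j}$, symmetrically about its centre.

Consider the layer index $i\in\{0,\dots,n-1\}$. Up to errors $e^{-cB}$, it is uniform under $\pi_\beta^\lambda$, and has weights proportional to $e^{-\gamma Ni/n}$ under $\pi_\beta$. The two means of $i/n$ differ by at least $c\min\{1,\gamma N\}$. The errors are negligible because $\gamma\ge\lambda^C$. This bounds the total variation distance from below.

In the original units the layers are equally spaced, at distance at least $1/(2n)$. Testing with $x_d$, and using Lemma 1 for the tails, gives the same bound for $W_1$. Moreover,

$$\gamma N=\min\{N\Gamma/\Lambda,\ n\},$$

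where $N\Gamma\gtrsim\mathcal E_0$ for the first choice of $r,\ell$, and $N\Gamma\gtrsim\mathcal E_K^-$ for the second. This proves both versions of (1).

Finally, $U-\min U\ge\gamma(j-1)$ on $\mathcal C_j$, so the excess risk is at least $c\gamma N/\beta$. For the first choice of parameters $n\gtrsim\beta$, and hence $\gamma N/\beta\gtrsim\min\{1,\lambda\beta^d\}$. ∎
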